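# Normalizing Twice: Sharp Bias and a Provable Benefit of Server Normalization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-level normalized federated optimization, workers normalize their mini-batch gradients and the server normalizes their combined displacement. The existing analysis assumes a bound on the dispersion of gradient norms and shows no benefit from the second normalization. We remove that assumption and prove a benefit.

Suppose the gradient noise has $p$-th moment at most $\sigma^p$ in norm and at most $s^p$ in each direction, where $1<p\le2$, and put $\kappa=\sigma/s$. For $(L_0,L_1)$-smooth objectives and batch size $B$, the smallest gradient norm that the method is guaranteed to reach has order
$$
s\,\kappa^{1/(pB+1)}\min\{1,(1+\log\kappa)/B\}^{1-1/p}
$$
plus the worker heterogeneity. The upper and lower bounds match for every number of participating workers and local steps. No symmetry or density is assumed.

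For identical workers and small target error, the method is optimal among zero-respecting algorithms in sequential steps and, up to a logarithmic factor in $\kappa$, in samples. We compare it with either normalization used alone, with one local step, no momentum, and prescribed non-increasing stepsizes. To match its number of rounds, these methods need $\kappa^{(2-p)/(p-1)}$ times as many samples per round, up to the same logarithmic factor. We also prove a convex hitting-time bound in terms of the initial distance to a minimizer, and an extension to directional heterogeneity.

## 1 Introduction

Normalization stabilizes gradient methods when curvature grows with the gradient (Zhang et al., 2020) or when the noise is heavy-tailed (Hübler et al., 2025). It also introduces bias. With noise of size $\sigma$, normalized SGD can stall at gradient norm of order $\sigma$ (Yang et al., 2023). The usual remedy is to average until the noise is smaller than the gradient, and only then normalize.

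Anonymous (2026) studies a federated method that normalizes every local gradient and then normalizes again at the server. The resulting bound has an error floor $\delta$, an assumed bound on the dispersion of gradient norms within a round. This dispersion can be as large as the entire noise of a local mini-batch. The experiments in that paper show that the second normalization sometimes helps, but its theorems do not explain why. We therefore ask: *how much bias does two-level normalization have, and can two levels achieve something that one cannot?*

The answer depends on the noise in a single direction. Under finite variance, the relevant quantity is the largest eigenvalue of the noise covariance, which can be far below its trace. A normalized mini-batch gradient can point the right way on average while being almost orthogonal to the true gradient. Its mean is then shortened by an unknown factor that varies from point to point. The server's normalization removes this factor.

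Our contributions are as follows.

- **The exact order of the floor.** Under norm and directional moment bounds and bounded heterogeneity, we determine the attainable gradient norm up to universal constants (Theorems 3.1 and 3.2). For identical workers with noise covariance $\Sigma$ and effective dimension $r=\operatorname{tr}\Sigma/\|\Sigma\|$, the worst case is
$$
\|\Sigma\|^{1/2}\,r^{1/(4B+2)}\min\{1,(1+\log r)/B\}^{1/2}.
$$
The power of $r$ falls from $1/6$ at $B=1$ to $1/10$ at $B=2$. Only a logarithm remains once $B\ge\log r$.
- **Two levels versus one.** For identical workers and small target error, two levels are simultaneously optimal in sequential steps and nearly optimal in samples among zero-respecting algorithms. For $p<2$, either level alone is polynomially worse in $\kappa$, within the class of single-step methods without momentum and with prescribed non-increasing stepsizes (Section 3.3).
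- **A proof method for repeated normalization.** We identify an alignment property that the first normalization creates and the second preserves, even along adaptive local trajectories (Theorems 2.6 and 2.7).
- **Convexity and heterogeneity.** We prove a constant-probability convex hitting-time bound without assuming bounded iterates (Theorem 3.3). For independently sampled workers, we reduce the floor when heterogeneity is spread over many directions (Theorem 4.1).

## 2 Problem Setup and Two-Level Normalized Algorithm

We minimize $f=\frac1m\sum_{i=1}^mF_i$ over a Euclidean space. Worker $i$ has a stochastic gradient oracle for $F_i$. We write $\hat v=v/\|v\|$, with $\hat0=0$.

### 2.1 Assumptions on the Objective

**Assumption 2.1 (Lower boundedness).** The infimum $f^*$ is finite, and $f(x_0)-f^*\le F_0$.

**Assumption 2.2 ($(L_0,L_1)$-smoothness).** There are $L_0>0$ and $L_1\ge0$ such that each $h\in\{f,F_1,\dots,F_m\}$ satisfies
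$$
\|\nabla h(y)-\nabla h(x)\|\le(L_0+L_1\|\nabla h(x)\|)\|y-x\|\qquad\text{whenever }L_1\|y-x\|\le1.
$$

For such $x$ and $y$, integration gives
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(L_0+L_1\|\nabla f(x)\|)\|y-x\|^2.\tag{1}
$$

### 2.2 Assumptions on Stochastic and Heterogeneous Noise

**Assumption 2.3 (Local noise).** Let $p\in(1,2]$ and $0<s\le\sigma$. A query to worker $i$ at $x$ uses fresh randomness and returns $\nabla F_i(x)+X$, where
$$
\mathbb EX=0,\qquad\mathbb E\|X\|^p\le\sigma^p,\qquad\sup_{\|v\|\le1}\mathbb E|\langle X,v\rangle|^p\le s^p.
$$
The law of $X$ may depend on $i$ and $x$.

One may always take $s=\sigma$, so this covers the usual moment assumption. For $p=2$, the quantities $\sigma^2$ and $s^2$ bound the trace and the largest eigenvalue of the covariance. Directional bounds of this form appear in Cherapanamjeri et al. (2022) and Liu (2026).

**Assumption 2.4 (Heterogeneity).** For all $i$ and $x$, $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_{glob}$.

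### 2.3 Two-Level Normalized Algorithm

**Algorithm 1** (Anonymous, 2026). In round $t$:

1. The server selects $n$ workers. Each sets $x^i_{t,0}=x_t$.
2. For $k=0,\dots,K-1$, worker $i$ averages $B$ oracle answers at $x^i_{t,k}$ to obtain $g^i_{t,k}$. It sets $x^i_{t,k+1}=x^i_{t,k}-\eta_{loc}\hat g^i_{t,k}$.
3. The server moves along the normalized average displacement:
$$
x_{t+1}=x_t-\eta_{glob}\hat U,\qquad U=\sum_{i,k}\hat g^i_{t,k}.
$$

Both stepsizes are positive. The upper bounds in Section 3 allow any selection of workers made before the round's samples are drawn.

### 2.4 Normalization Bias

Put $q=1-1/p$, $\kappa=\sigma/s$, and $\ell=1+\log\kappa$. Define
$$
\sigma_B=\frac{\sigma}{B^q},\qquad\beta=s\,\kappa^{1/(pB+1)}\min\Big\{1,\frac\ell B\Big\}^q.\tag{2}
$$
Here $\sigma_B$ is the size of the mini-batch noise, and $\beta$ will be the bias. We always have $\beta\le\sigma_B$. For $B\ge\ell$, we also have $\beta\le3s(\ell/B)^q$.

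**Definition 2.5 (Alignment).** Let $w$ be a unit vector. A random vector $u$ with $\|u\|\in\{0,1\}$ is *$(\theta,a)$-aligned with $w$* if there is a random variable $y\in[0,1]$ with $\mathbb Ey\ge a$ and
$$
\mathbb E\big[|\langle u-yw,v\rangle|+\mathbf 1\{u=0\}\big]\le\theta\,\mathbb Ey\qquad\text{for all }\|v\|\le1.
$$

The remainder $u-yw$ may have norm close to one. It only has to be small in each fixed direction.

**Theorem 2.6 (First normalization).** *Let $g=b+\frac1B\sum_{j=1}^BX_j$, where the $X_j$ are i.i.d. and satisfy Assumption 2.3. If $\mu=\|b\|\ge\beta$, then $\hat g$ is $\big(C\beta/\mu,\ \mu/(\mu+\sigma_B)\big)$-aligned with $\hat b$, for a universal constant $C$.*

**Theorem 2.7 (Second normalization).** *Let $u_1,\dots,u_N$ be an adapted sequence. Suppose that, given the past, each $u_j$ is $(\theta,a)$-aligned with a fixed $w$, through an adapted variable $y_j$. Let $U=\sum_ju_j$ and $a_N=\min\{1,a\sqrt N\}$. There are universal constants $\theta_0,C>0$ such that:*

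1. *If $\theta\le\theta_0$, then $\mathbb E\langle\hat U,w\rangle\ge a_N/16$.*
2. *For every $\theta$, the vector $\hat U$ is $\big(C\theta(1+\log N),\ a_N/8\big)$-aligned with $w$.*

The proofs are in Appendices A and B. Both compare the length of a sum with the length it would have if its noise terms were orthogonal. The error in this comparison involves only one-dimensional projections of the noise.

### 2.5 Notation

We write
$$
N=nK,\qquad\nu=\sigma_B/\sqrt N,\qquad\Gamma=\beta+\sigma_{glob}.
$$
The constant $c>0$ is universal and sufficiently small. The constants $C$ and $c'$ are positive and universal and may change between lines. A subscript $p$ allows dependence on $p$. We have not optimized the constants, and some are large. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

## 3 Main Convergence Results

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

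### 3.1 Non-Convex Case

**Theorem 3.1 (Non-convex).** *Let Assumptions 2.1–2.4 hold, and let $\Gamma\le c\varepsilon$. Put $\alpha=\varepsilon/(\varepsilon+\nu)$ and take*
$$
\eta_{loc}\le\frac{c\varepsilon}{K(L_0+L_1\varepsilon)},\qquad\eta_{glob}=\frac{c\alpha\varepsilon}{L_0+L_1\varepsilon}.
$$
*Then the first round $\tau$ at which $x_\tau$ is $\varepsilon$-stationary satisfies*
$$
\mathbb E\tau\le CF_0\Big(\frac{L_0}{\varepsilon^2}+\frac{L_1}{\varepsilon}\Big)\Big(1+\frac{\sigma^2}{nKB^{2q}\varepsilon^2}\Big).
$$
*If also $\nu\le\varepsilon$, then for every $T\ge1$,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac{CF_0}{\eta_{glob}T}+C\varepsilon.
$$

The noise $\sigma_B$ now affects the running time, while the floor contains only the smaller quantity $\beta$. The noise averages at rate $(nK)^{-1/2}$ even when its variance is infinite. The condition on $\Gamma$ cannot be weakened by more than a constant factor.

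**Theorem 3.2 (Sharpness).** *Fix any $p,s,\sigma,\sigma_{glob},L_0,B,n,K$. There is a convex instance satisfying Assumptions 2.2–2.4 with $L_1=0$, with a minimizer and uniformly sampled workers, that has the following property. For every pair of stepsizes there is an initial point such that*
$$
\mathbb P\big(\|\nabla f(x_t)\|\ge c'\Gamma\text{ for all }t\big)\ge\tfrac12.
$$
*A single initial point serves for all sufficiently small stepsizes.*

### 3.2 Convex Case

**Theorem 3.3 (Convex).** *Let Assumptions 2.1–2.4 hold. Let $f$ be convex with a minimizer $x^*$, and let $R\ge\|x_0-x^*\|$ be positive. Put $\Lambda=1+\log N$, suppose $\Lambda R\,\Gamma\le c\varepsilon$, and take*
$$
\eta_{loc}\le\frac{c}{K\Lambda(RL_0/\varepsilon+RL_1^2+L_1)},\qquad\eta_{glob}=\frac{c}{\sqrt{L_0/\varepsilon}+L_1+\nu/\varepsilon}.
$$
*With probability at least $3/4$, we have $f(x_t)-f^*\le\varepsilon$ for some*
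$$
t\le C\Big(1+\frac{L_0R^2}{\varepsilon}+L_1^2R^2+\frac{\sigma^2R^2}{nKB^{2q}\varepsilon^2}\Big).
$$

For $p=2$, the last term accounts for $O(\sigma^2R^2/\varepsilon^2)$ samples over the entire run. The convex bound of Anonymous (2026) requires this many in every round, with $R$ replaced by an assumed bound on the whole trajectory. That result controls the last iterate, whereas ours controls a hitting time.

### 3.3 Two Levels Versus One

In this subsection the workers are identical and sufficiently many are available. We assume
$$
\varepsilon\le s/184,\qquad L_1\varepsilon\le L_0,\qquad D:=F_0L_0/\varepsilon^2\ge7296.
$$
Put $Q=\kappa^2(s/\varepsilon)^{1/q}$.

**Corollary 3.4 (Two levels).** *Take $K=1$, $B=\lceil\ell(3s/(c\varepsilon))^{1/q}\rceil$, $n=\lceil\sigma_B^2/\varepsilon^2\rceil$, and the stepsizes of Theorem 3.1. With probability at least $3/4$, Algorithm 1 reaches an $\varepsilon$-stationary point within $O(D)$ rounds. Each round uses $O_p(\ell^{(2-p)/p}Q)$ samples.*

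An algorithm is *zero-respecting* if its queries and outputs are supported on coordinates that were nonzero in earlier oracle answers. Algorithm 1 started at the origin has this property.

**Proposition 3.5 (Optimality).** *There is an instance satisfying Assumptions 2.1–2.4 on which every zero-respecting algorithm needs $\Omega(D)$ sequential stages of queries and $\Omega_p(DQ)$ samples to reach an $\varepsilon$-stationary point with probability above $1/2$.*

Now consider the one-level methods
$$
x_{t+1}=x_t-\frac{\eta_t}{n}\sum_{i=1}^n\hat g^i_t,\tag{3}
$$
where each $g^i_t$ averages $B$ answers at $x_t$. This is local normalization without server normalization. Taking $n=1$, with $B$ equal to the total batch, gives server normalization without local normalization.

**Theorem 3.6 (One level).** *Fix $n$, $B$, and a deterministic schedule $\eta_0\ge\eta_1\ge\cdots>0$. There is an instance satisfying Assumptions 2.1–2.4 on which, with probability at least $1/2$, method (3) has no $\varepsilon$-stationary iterate up to round*
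$$
\frac{(p-1)^{1/p}}{384}\cdot D\cdot\frac{\sigma}{B^q\varepsilon}.
$$

This gives two worst-case separations.

- With the batches of Corollary 3.4, removing the server normalization multiplies the number of rounds by $\Omega_p(\kappa/\ell^q)$. This holds also for $p=2$.
- To finish in $O(D)$ rounds, either level alone needs a batch of size
$$
\Omega_p\big((\sigma/\varepsilon)^{1/q}\big)=\Omega_p\big(\kappa^{(2-p)/(p-1)}Q\big).
$$
For $p=4/3$, for example, two levels save a factor of the effective dimension $\kappa^2$, up to $\sqrt\ell$.

## 4 Extension to Directional Heterogeneity

The term $\sigma_{glob}$ in the floor is attained when workers disagree along one line. The floor is smaller when their disagreement is spread over many directions.

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold. Suppose that, for some $s_{glob}\le\sigma_{glob}$,*
$$
\frac1m\sum_{i=1}^m\langle\nabla F_i(x)-\nabla f(x),v\rangle^2\le s_{glob}^2\qquad\text{for all }x\text{ and }\|v\|\le1.
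$$
*Draw the $n$ workers independently and uniformly, with fresh samples for each draw. Put $\bar\sigma=\sigma_{glob}+\sigma_B$ and $\Lambda_K=1+\log K$. Then Theorem 3.1 holds with*
$$
\Gamma=\Lambda_K\beta+s_{glob}^{2/3}\bar\sigma^{1/3},\qquad\nu=\frac{\bar\sigma}{\sqrt n},\qquad\eta_{loc}\le\frac{c\varepsilon}{K\Lambda_K(L_0+L_1\varepsilon+L_1\sigma_{glob})}.
$$

The proof is in Appendix E.

## 5 Comparison with Prior Works

**Two-level normalization.** Anonymous (2026) obtains the floor $\delta+\sigma/(nKB)^q+\sigma_{glob}/\sqrt n$. If isotropic noise affects a constant fraction of mini-batches and $nK\ge2$, then $\delta$ can have order $\sigma_B$, however large $\kappa$ is. Our bias $\beta$ is then smaller by a power of $\kappa$. On instances with nearly equal gradient norms, the earlier bound can be the better one.

Majority-vote signSGD is a coordinatewise relative, whose gain from more workers is proved under symmetric unimodal noise (Bernstein et al., 2018). Gaponov et al. (2026) use the scale invariance of an outer step to absorb the shrinkage caused by clipping, in their analysis of private Muon. The server normalization plays a similar role here.

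**Normalization and clipping.** Bias of order $\sigma$ is known for normalized SGD (Yang et al., 2023) and for clipping at small thresholds (Koloskova et al., 2023). Symmetric noise avoids it (Chen et al., 2020). Hübler et al. (2025) prove the sample bound $O(D(\sigma/\varepsilon)^{1/q})$ for normalized SGD, which is optimal given only the norm moment. Liu and Zhou (2025) and Liang and Luo (2026) treat generalized smoothness. Corollary 3.4 improves on this sample bound when $p<2$ and $\kappa$ is large.

**Directional moments.** Das et al. (2024) and Liu (2026) use directional moments to analyze clipped SGD on convex problems. Liu obtains the same gain $\kappa^{(2-p)/(p-1)}$ for nonsmooth convex objectives, with a tuned clipping threshold and a matching lower bound. Clipping uses weights bounded by one, whereas exact normalization uses the unbounded weight $1/\|g\|$ and needs a different analysis. We claim no advantage over tuned clipping.

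**Geometric medians.** Averages of normalized batch means are the estimating equations of the geometric median-of-means (Minsker, 2015). Minsker and Strawn (2023) bound the distance between mean and geometric median by $\|\Sigma\|^{1/2}$ times a ratio of negative moments. They control that ratio through density and small-ball assumptions. Theorem 2.6 needs neither.

**Proof ingredients.** Gaussian mixture identities are a classical tool for self-normalized sums (de la Peña et al., 2004). Proposition 3.5 runs the construction of Arjevani et al. (2023) on parallel chains. Penalizing large and small steps with one function, as in Theorem 3.6, follows Hübler et al. (2025).

## 6 Conclusion

The worst-case bias of two-level normalization is governed by directional noise, with a dependence on effective dimension that is logarithmic once the batch size is logarithmic. The local level controls heavy tails, and the server level removes the resulting unknown scale. Our separation does not cover momentum or data-dependent stepsizes, and our optimality result is for identical workers.

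# Appendix

## A Proof of Theorem 2.6

The following deterministic comparison is used at both levels.

**Lemma A.1.** *Let $S_0,\dots,S_J=S$ be vectors, and let $0\le H_0\le\dots\le H_J=H$ with $H>0$. Put $M=\max\{H,\|S_0\|,\dots,\|S_J\|\}$. If $|\|S_k\|^2-H_k^2|\le2ME$ for every $k$, then*
$$
|\|S\|-H|\le4E,\qquad\|\hat S-S/H\|+\mathbf 1\{S=0\}\le4E/H.
$$

*Proof.* The hypothesis gives $M^2\le H^2+2ME$, so $M\le H+2E$. If $E\le H/2$, then $|\|S\|-H|\le2ME/H\le4E$. Otherwise $\|S\|-H\le2E$ and $H-\|S\|\le H<2E$. The left side of the second claim equals $|\|S\|-H|/H$. ∎

**Step 1: comparison with an orthogonal sum.** Let
$$
S_k=b+\frac1B\sum_{j\le k}X_j,\qquad H_k^2=\mu^2+\frac1{B^2}\sum_{j\le k}\|X_j\|^2.
$$
Put $H=H_B$, $y=\mu/H$, and $a=\mathbb Ey$. The $\ell_2$ norm is at most the $\ell_p$ norm, so $\mathbb EH\le\mu+\sigma_B$. Jensen's inequality gives
$$
a\ge\mu/(\mu+\sigma_B).\tag{4}
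$$

Let $m_k=\max_{j\le k}\|S_j\|$ and $v_j=S_{j-1}/m_{j-1}$. These vectors are predictable and have norm at most one. Define
$$
G=\max_k\Big|\frac1B\sum_{j\le k}\langle X_j,v_j\rangle\Big|.
$$
Since $m_k$ is non-decreasing, summation by parts gives
$$
|\|S_k\|^2-H_k^2|=\Big|\frac2B\sum_{j\le k}m_{j-1}\langle X_j,v_j\rangle\Big|\le4m_BG.
$$
Apply Lemma A.1 with $E=2G$. For any fixed $\|v\|\le1$,
$$
|\langle\hat g-y\hat b,v\rangle|+\mathbf 1\{g=0\}\le\frac{yV}{\mu},\qquad V:=|\langle g-b,v\rangle|+8G.\tag{5}
$$
It remains to prove $\mathbb E[yV]\le C\beta a$.

**Step 2: a mixture of product measures.** For a standard Gaussian $\gamma$, we have $\mathbb E_\gamma\exp(-\gamma^2t/2)=(1+t)^{-1/2}$. Hence
$$
y=\mathbb E_\gamma\prod_{j=1}^B\omega_\gamma(X_j),\qquad\omega_\gamma(x)=\exp\Big(-\frac{\gamma^2\|x\|^2}{2B^2\mu^2}\Big)\in(0,1].
$$
Fix $\gamma$, and put $\pi=\mathbb E\omega_\gamma(X)$ and $Z=\pi^B$. Let $\tilde{\mathbb E}$ denote expectation when the $X_j$ are i.i.d. with density $\omega_\gamma/\pi$ relative to their original law. Then
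$$
\mathbb E_\gamma Z=a,\qquad\mathbb E[yV]=\mathbb E_\gamma[Z\,\tilde{\mathbb E}V].
$$

For every $\|v'\|\le1$,
$$
\tilde{\mathbb E}|\langle X,v'\rangle|^p\le s^p/\pi,\qquad|\tilde{\mathbb E}\langle X,v'\rangle|\le2s\pi^{-1/p}(1-\pi)^q.\tag{6}
$$
The first bound holds because $\omega_\gamma\le1$, and it implies the second when $\pi\le1/2$. When $\pi>1/2$, use $\mathbb EX=0$ and Hölder's inequality:
$$
|\tilde{\mathbb E}\langle X,v'\rangle|=\pi^{-1}\big|\mathbb E[(1-\omega_\gamma(X))\langle X,v'\rangle]\big|\le2s(1-\pi)^q.
$$

Under the tilted law, split each term of the two sums in $V$ into its conditional mean and a martingale difference $\xi_j$. Davis's inequality (Davis, 1970) gives the first step in
$$
\tilde{\mathbb E}\max_k\Big|\sum_{j\le k}\xi_j\Big|\le C\,\tilde{\mathbb E}\Big(\sum_j\xi_j^2\Big)^{1/2}\le C\Big(\sum_j\tilde{\mathbb E}|\xi_j|^p\Big)^{1/p}.
$$
By (6), $\tilde{\mathbb E}|\xi_j|^p\le2^ps^p/\pi$. Using (6) for the conditional means and $1-\pi\le\log(1/Z)/B$, we obtain
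$$
\tilde{\mathbb E}V\le Cs\pi^{-1/p}\big[(1-\pi)^q+B^{-q}\big]\le CsZ^{-1/(pB)}\min\Big\{1,\frac{1+\log(1/Z)}B\Big\}^q.
$$

**Step 3: averaging the mixture.** The last bound says that $Z\tilde{\mathbb E}V\le Cs\Psi(Z)$, where
$$
\Psi(z)=\big(z^{1-1/B}\big)^{1/p}\min\Big\{z,\frac{z(1+\log(1/z))}B\Big\}^q.
$$
This is a weighted geometric mean of two nonnegative concave functions, so it is concave. Thus $\mathbb E[yV]\le Cs\Psi(a)$.

Since $\mu\ge\beta\ge s\kappa^{1/(pB+1)}B^{-q}$, inequality (4) gives $1/a\le2\kappa^{pB/(pB+1)}$. Therefore $a^{-1/(pB)}\le2\kappa^{1/(pB+1)}$ and $1+\log(1/a)\le2\ell$. It follows that $s\Psi(a)\le4\beta a$, which with (4) and (5) proves the theorem. ∎

## B Proof of Theorem 2.7

**A pathwise estimate.** Put $z_j=u_j-y_jw$. Let $U_k$, $Y_k$, and $E_k$ be the partial sums of $u_j$, $y_j$, and
$$
e_j=|\langle z_j,w\rangle|+|\langle z_j,\hat U_{j-1}\rangle|+\mathbf 1\{u_j=0\}.
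$$
Write $Y=Y_N$ and $E=E_N$, and let $\mathbb E_{j-1}$ denote conditional expectation given the past. Then $e_j\le4$ and $\mathbb E_{j-1}e_j\le2\theta\,\mathbb E_{j-1}y_j$. Define
$$
H_k^2=k+2\sum_{j\le k}y_jY_{j-1}=k+Y_k^2-\sum_{j\le k}y_j^2,\qquad H=H_N.
$$
We have $\max\{\sqrt N,Y\}\le H\le\min\{N,\sqrt N+Y\}$. Expanding the square gives
$$
\|U_k\|^2-H_k^2=\sum_{j\le k}\Big(\|u_j\|^2-1+2y_j\sum_{i<j}\langle z_i,w\rangle+2\langle z_j,U_{j-1}\rangle\Big).\tag{7}
$$
With $M$ as in Lemma A.1, we have $M\ge\max\{1,Y\}$, so (7) is at most $2ME$ in absolute value. Hence $|\|U\|-H|\le4E$, and for $\|v\|\le1$,
$$
\Big|\Big\langle\hat U-\frac YHw,v\Big\rangle\Big|+\mathbf 1\{U=0\}\le\frac{\sum_j|\langle z_j,v\rangle|+4E}{H}.\tag{8}
$$

**The signal.** We have $\mathbb E_{j-1}\exp(-y_j/\sqrt N)\le1-a/(2\sqrt N)$. Also $x/(1+x)\ge(1-\exp(-x))/2$ for $x\ge0$. Therefore
$$
\mathbb E\frac YH\ge\mathbb E\frac{Y}{\sqrt N+Y}\ge\frac{1-\exp(-a\sqrt N/2)}2\ge\frac{a_N}8.\tag{9}
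$$

**Part 1.** Let $\phi(x)=x/(1+\max\{x,0\})$ and $\xi_k=(Y_k-20E_k)/\sqrt N$. By (8),
$$
\langle\hat U,w\rangle\ge\frac{Y-5E}H=\frac{Y}{2H}+\frac{Y+\sqrt N\xi_N}{4H}\ge\frac Y{2H}+\frac{\phi(\xi_N)}4.
$$
For $\xi_N\ge0$, the last step uses $Y/H\ge\phi(Y/\sqrt N)\ge\phi(\xi_N)$. For $\xi_N<0$, it uses $H\ge\sqrt N$.

On $[x-80,x+1]$, the derivative $\phi'$ lies between $\phi'(x)/4$ and $81^2\phi'(x)$. Thus
$$
\phi(\xi_k)-\phi(\xi_{k-1})\ge\frac{\phi'(\xi_{k-1})}{\sqrt N}\Big(\frac{y_k}4-20\cdot81^2e_k\Big).
$$
If $\theta\le\theta_0:=1/(160\cdot81^2)$, the right side has nonnegative conditional mean. Hence $\mathbb E\phi(\xi_N)\ge0$, and (9) proves Part 1.

**Part 2.** For later use we prove that, for every constant $h\ge0$,
$$
\mathbb E\frac{\sum_j|\langle z_j,v\rangle|+4E}{h+H}\le C\theta(1+\log N)\,\mathbb E\frac Y{h+H}.\tag{10}
$$
Put $h'=h+\sqrt N\ge1$. Then $h+H\ge(h'+Y_{j-1})/2$, which is predictable, and $h'+Y_j\le2(h'+Y_{j-1})$. The left side of (10) is therefore at most
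$$
18\theta\,\mathbb E\sum_j\frac{y_j}{h'+Y_{j-1}}\le36\theta\,\mathbb E\sum_j\frac{y_j}{h'+Y_j}\le36\theta\,\mathbb E\log\Big(1+\frac Y{h'}\Big).
$$
Now use $\log(1+x)\le(1+\log(1+x))\,x/(1+x)$, together with $Y/h'\le\sqrt N$ and $h+H\le h'+Y$. This gives (10). Equations (8)–(10) with $h=0$ prove Part 2, with $Y/H$ as the variable in Definition 2.5. ∎

## C Proofs of the Upper Bounds

**Lemma C.1.** *Let a mini-batch gradient $g$ have mean $b$. Suppose $\|b-b_0\|\le\rho$ and $\mu:=\|b_0\|\ge2(\beta+\rho)$. Then $\hat g$ is $\big(C(\beta+\rho)/\mu,\ \mu/(\mu+2\sigma_B)\big)$-aligned with $\hat b_0$.*

*Proof.* We have $\|b\|\ge\mu/2\ge\beta$, so Theorem 2.6 applies. Replacing $\hat b$ by $\hat b_0$ increases $\theta$ by at most $\|\hat b-\hat b_0\|\le2\rho/\mu$. ∎

Condition on the history and the workers selected in round $t$. Put $\mu=\|\nabla f(x_t)\|$, $w=\nabla f(x_t)/\mu$, and $\eta=\eta_{glob}$. Both theorems impose $K\eta_{loc}L_1\le1$. By Assumptions 2.2 and 2.4, every $\nabla F_i(x^i_{t,k})$ is then within
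$$
\rho=2\sigma_{glob}+K\eta_{loc}(L_0+L_1\mu)
$$
of $\nabla f(x_t)$.

List the $N$ local steps worker by worker. Whenever $\mu\ge2(\beta+\rho)$, Lemma C.1 shows that Theorem 2.7 applies with
$$
\theta=C(\beta+\rho)/\mu,\qquad a_N\ge\mu/(\mu+2\nu).\tag{11}
$$

### C.1 Proof of Theorem 3.1

Suppose $\mu>\varepsilon$. Then $(L_0+L_1\mu)/\mu\le(L_0+L_1\varepsilon)/\varepsilon$, so $\beta+\rho\le3c\mu$. For small $c$, (11) and Part 1 of Theorem 2.7 give $\mathbb E\langle\hat U,w\rangle\ge\alpha/32$. Since $\eta L_1\le1$, inequality (1) yields
$$
\mathbb Ef(x_{t+1})-f(x_t)\le-\frac{\eta\alpha\mu}{32}+\frac{c\eta\alpha\mu}2\le-\frac{\eta\alpha\mu}{64}.
$$
Summing up to $\min\{\tau,T\}$ and letting $T\to\infty$ gives $\mathbb E\tau\le64F_0/(\eta\alpha\varepsilon)$. Substituting $\eta$ and $\alpha$ proves the first claim.

If $\mu\le\varepsilon$, then (1) bounds the increase of $f$ by $(1+c/2)\eta\varepsilon$. When $\nu\le\varepsilon$ we have $\alpha\ge1/2$, so every round satisfies
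$$
\mathbb Ef(x_{t+1})-f(x_t)\le-\eta\mu/128+2\eta\varepsilon.
$$
Summing proves the second claim. ∎

### C.2 Proof of Theorem 3.3

Let $\tau$ be the first time that $f(x_t)-f^*\le\varepsilon$ or $\|x_t-x^*\|>3R$. Fix $t<\tau$ and put $F=f(x_t)-f^*>\varepsilon$. Convexity gives $F\le3R\mu$.

Applying (1) to a step of length $\mu/(L_0+L_1\mu)$ along $-w$ gives the standard bound $\mu^2\le2(L_0+L_1\mu)F$. Consequently
$$
\mu\le\sqrt{2L_0F}+2L_1F,\qquad L_0+L_1\mu\le3F(L_0/\varepsilon+L_1^2).
$$
The hypotheses now give $\beta+\rho\le5cF/(R\Lambda)\le15c\mu$. For small $c$, (11) and Part 2 of Theorem 2.7 show that $\hat U$ is aligned with $w$, with parameters $F/(6R\mu)$ and $\mu/(16(\mu+\nu))$. Since $\langle w,x_t-x^*\rangle\ge F/\mu$,
$$
\mathbb E\langle\hat U,x_t-x^*\rangle\ge\frac{\mu}{16(\mu+\nu)}\Big(\frac F\mu-3R\cdot\frac{F}{6R\mu}\Big)=\frac{F}{32(\mu+\nu)}\ge\eta.
$$
Hence $\mathbb E\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\eta^2$. Summing gives
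$$
\mathbb E\|x_{\min\{\tau,T\}}-x^*\|^2+\eta^2\,\mathbb E\min\{\tau,T\}\le R^2.
$$
Take $T=\lceil8R^2/\eta^2\rceil$. The probability of stopping outside the ball by time $T$ is at most $1/9$, and $\mathbb P(\tau>T)\le1/8$. Their sum is below $1/4$. ∎

### C.3 Proof of Corollary 3.4

Since $B\ge\ell$, we have $\beta\le3s(\ell/B)^q\le c\varepsilon$. Also $\nu\le\varepsilon$. Theorem 3.1 and Markov's inequality give the bound on rounds. Using $\ell\le\kappa^2$,
$$
nB\le B+\sigma^2B^{1-2q}/\varepsilon^2=O_p(\ell^{1-2q}Q),
$$
and $1-2q=(2-p)/p$. ∎

## D Proofs of the Lower Bounds

Throughout, $w$ is the first coordinate vector and $\omega\sim\mathcal N(0,I_d/d)$ lives on $w^\perp\cong\mathbb R^d$, with $d\ge\max\{4,\kappa^2\}$. We use $\mathbb E\|\omega\|^2=1$ and $\mathbb E\|\omega\|^{-1}\le\sqrt2$. For $\|v\|\le1$, both $\mathbb E\langle\omega,v\rangle^2$ and $\mathbb E\langle\hat\omega,v\rangle^2$ are at most $1/d$.

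### D.1 Proof of Theorem 3.2

For $\mu>0$, let $f(x)=h(\langle x,w\rangle)$, where $h'(z)$ is $L_0z$ truncated to $[-\mu,\mu]$. While $\langle x_t,w\rangle\ge\mu/L_0+K\eta_{loc}$, all local iterates lie where $\nabla f=\mu w$.

We give two instances, one with $\mu\ge c'\beta$ and one with $\mu=\sigma_{glob}/4$. In each, the increments $-\langle\hat U,w\rangle$ in this region are i.i.d. with positive mean, and their law does not depend on the stepsizes.

Such a random walk has an almost surely finite infimum. It therefore stays above some level $-A$ with probability at least $1/2$. Any start with $\langle x_0,w\rangle\ge\mu/L_0+K\eta_{loc}+A\eta_{glob}$ then proves the theorem, using the instance with the larger $\mu$.

**Heterogeneity.** This is the usual failure of a majority vote. Use exact gradients and $m=3n$. Give $2n$ workers the objective $f-2\mu\langle x,w\rangle$, and the others $f+4\mu\langle x,w\rangle$.

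Sample without replacement, and let $J$ count the selected workers of the first kind. The increment is $\operatorname{sign}(2J-n)$. Its mean is positive because, for $n/2<j\le n$,
$$
\mathbb P(J=j)/\mathbb P(J=n-j)=\tbinom{2n}{j}\big/\tbinom{2n}{n-j}>1.
$$

**Noise.** Use identical workers. Put $k=\min\{B,\ell\}$ and define $\pi$ by $\pi^{B+1/p}=\sqrt k\exp(-\ell)$. This number lies between $\exp(-\ell)$ and $\exp(-\ell/2)$, so
$$
\tfrac18\min\{1,\ell/B\}\le1-\pi\le\min\{1,\ell/B\}.
$$
Since $k\le B$, we also have $\pi^{-1/p}\ge\kappa^{1/(pB+1)}/2$. For a small universal $c_0\le1/8$, set
$$
\mu=c_0s\pi^{-1/p}(1-\pi)^q\ge c_0\beta/6,\qquad M=\tfrac\sigma2(1-\pi)^{-1/p},
$$
and let
$$
X=\begin{cases}-2\mu w&\text{with probability }\pi,\\[2pt]\frac{2\mu\pi}{1-\pi}w+M\omega&\text{with probability }1-\pi.\end{cases}
$$
This noise is centered. Its $w$-component has $L^p$ norm at most $4\mu\pi^{1/p}(1-\pi)^{-q}\le s/2$. Its orthogonal part has $L^p$ norm at most $\sigma/2$, and at most $\sigma/(2\sqrt d)\le s/2$ in each direction. So Assumption 2.3 holds.

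Let $J$ count the samples of the second kind in a batch, and put $\lambda=\mathbb EJ=B(1-\pi)\le k$. Given $J$, the mini-batch gradient $g$ has the law of
$$
\mu(2J/\lambda-1)w+M\sqrt J\,\omega/B.
$$
Thus $\hat g=-w$ when $J=0$, which has probability $\pi^B$. For a binomial variable, $\mathbb E[J^{-1};J\ge1]\le2\,\mathbb E(J+1)^{-1}\le2/\lambda$. Hence
$$
\mathbb E[|\langle\hat g,w\rangle|;J\ge1]\le\frac{\sqrt2\mu B}M\,\mathbb E\Big[\frac{2\sqrt J}\lambda+\frac1{\sqrt J};J\ge1\Big]\le\frac{5\mu B}{M\sqrt\lambda}=\frac{10c_0\sqrt\lambda}{\kappa\pi^{1/p}}\le30c_0\pi^B.
$$
With $y=\mathbf 1\{J=0\}$, every $\|v\|\le1$ therefore satisfies
$$
\mathbb E|\langle\hat g+yw,v\rangle|\le30c_0\pi^B+d^{-1/2}.
$$
Choose $c_0=\theta_0/60$ and $d$ sufficiently large. Since $g\ne0$ almost surely, $\hat g$ is $(\theta_0,\pi^B)$-aligned with $-w$. Theorem 2.7 gives $\mathbb E\langle\hat U,-w\rangle>0$ for every $n$ and $K$. ∎

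### D.2 Proof of Proposition 3.5

Let $\operatorname{prog}(x)$ be the last nonzero index of $x$, with $\operatorname{prog}(0)=0$. Arjevani et al. (2023, Lemma 2) give, for each $J\ge1$, a function $\Phi:\mathbb R^J\to\mathbb R$ with these properties:

- $\Phi(0)-\inf\Phi\le12J$.
- $\nabla\Phi$ is $152$-Lipschitz, and $\|\nabla\Phi\|_\infty\le23$.
- $\operatorname{prog}(\nabla\Phi(x))\le\operatorname{prog}(x)+1$.
- $\|\nabla\Phi(x)\|>1$ whenever $\operatorname{prog}(x)<J$.

Take $J=\lfloor D/7296\rfloor$, $r=\lfloor\kappa^2\rfloor$, $\gamma=2\varepsilon/\sqrt r$, and $\lambda=152\gamma/L_0$. The function
$$
f(x^1,\dots,x^r)=\gamma\lambda\sum_{l=1}^r\Phi(x^l/\lambda)
$$
is $L_0$-smooth, and its gap at the origin is at most $F_0$.

In block $l$, the oracle multiplies coordinate $\operatorname{prog}(x^l)+1$ of the gradient, if it exists, by $\chi_l/\pi$. The $\chi_l$ are independent Bernoulli variables with mean $\pi=(184\varepsilon/s)^{1/q}/r$. Note that $\mathbb E|\chi_l/\pi-1|^p\le2\pi^{1-p}$.

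For independent centered scalars, $\mathbb E|\sum_l\xi_l|^p\le2\sum_l\mathbb E|\xi_l|^p$ (von Bahr and Esseen, 1965). For $\|v\|\le1$, the noise thus satisfies
$$
\mathbb E|\langle X,v\rangle|^p\le4(23\gamma)^p\pi^{1-p}r^{1-p/2}\le s^p.
$$
Comparing the $\ell_2$ and $\ell_p$ norms also gives
$$
\mathbb E\|X\|^p\le2r(23\gamma)^p\pi^{1-p}\le r^{p/2}s^p\le\sigma^p.
$$

Let $P_l$ be the largest index revealed in block $l$. If $\sum_lP_l\le rJ/2$, at least half the blocks are unfinished. Every admissible point then has gradient norm at least $\gamma\sqrt{r/2}>\varepsilon$.

A stage of parallel queries raises each $P_l$ by at most one, which gives the bound on stages. A single query raises $P_l$ only if $\chi_l=1$. After at most $J/(4\pi)$ queries, we therefore have $\mathbb E\sum_lP_l\le rJ/4$. Markov's inequality finishes the proof, since $J/\pi=\Omega_p(DQ)$. ∎

### D.3 Proof of Theorem 3.6

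Let $\lambda=8\varepsilon/L_0$. Let $t_0$, possibly infinite, be the number of steps with $\eta_t\ge\lambda$. Put $z_t=\sum_{j<t}\eta_j$ for $t\le t_0$. We take $x_0=0$ and $f(x)=h(\langle x,w\rangle)$, where $h(z)=-2\varepsilon z$ for $z\le0$.

**Large steps.** For $t<t_0$, divide $[z_t,z_{t+1}]$ into equal cells with length in $[\lambda,2\lambda]$. On each cell, let $h'$ rise linearly from $-2\varepsilon$ to $2\varepsilon$ at the midpoint and then return linearly.

Then $h'$ is $L_0$-Lipschitz, $h$ vanishes at the cell endpoints, and $h\ge-4\varepsilon^2/L_0$. Use an exact oracle on $z<z_{t_0}$. The iterates visit $z_0,z_1,\dots$, always with gradient norm $2\varepsilon$. This settles the case $t_0=\infty$.

**Small steps.** Otherwise, continue from $z_{t_0}$ with slope $-2\varepsilon$ for a distance $F_0/(4\varepsilon)$. Then raise $h'$ to zero at rate $L_0$ and keep it zero. The initial gap is at most
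$$
\max\{4\varepsilon^2/L_0,\ F_0/2+2\varepsilon^2/L_0\}\le F_0.
$$
On $z\ge z_{t_0}$, add the noise
$$
X=\frac{M\omega}{1+BV},\qquad M=\sigma((p-1)B)^{1/p},
$$
where $V$ is uniform on $[0,1]$ and independent of $\omega$. Since $\mathbb E(1+BV)^{-p}\le1/((p-1)B)$ and $d\ge\kappa^2$, Assumption 2.3 holds.

Given $V_1,\dots,V_B$, the batch noise has the law of $\varrho\omega$ for some $\varrho\ge M/(B(1+B\min_jV_j))$. Since $\mathbb E[1+B\min_jV_j]\le2$,
$$
\mathbb E|\langle\hat g,w\rangle|\le2\varepsilon\cdot\sqrt2\cdot\frac{2B}M\le\frac{6\varepsilon}{(p-1)^{1/p}\sigma_B}.
$$
The first coordinate never decreases. In each round $t\ge t_0$, its expected advance is at most $48\varepsilon^2/((p-1)^{1/p}L_0\sigma_B)$. Within the stated horizon, its total expected advance beyond $z_{t_0}$ is at most $F_0/(8\varepsilon)$. By Markov's inequality, it does not pass the end of the linear segment with probability at least $1/2$. ∎

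## E Proof of Theorem 4.1

Fix a round with $\mu=\|\nabla f(x_t)\|>\varepsilon$, and let $w=\nabla f(x_t)/\mu$. It suffices to prove $\mathbb E\langle\hat U,w\rangle\ge c'\alpha$, with $c'$ independent of $c$. The argument of Appendix C.1 then applies with different constants. Put
$$
a=\frac{\mu}{4(\mu+\bar\sigma)}.
$$
The hypothesis $\Gamma\le c\varepsilon$ gives $s_{glob}\le c\mu$ and $s_{glob}^2/\mu^2\le8c^2a$.

**One worker.** For draw $i$, let $b_i=\mu w+\zeta_i$ be the worker's gradient at $x_t$. Let $A_i$ be the sum of its $K$ normalized gradients. Call the draw *good* if $\|b_i\|\ge\mu/2$. By Chebyshev's inequality in direction $w$,
$$
\mathbb P(\text{bad})\le4s_{glob}^2/\mu^2\le32c^2a\le\tfrac12.
$$

Along a local trajectory, the exact gradient moves by at most $\rho=c\mu/\Lambda_K$. For a good draw, Lemma C.1 gives alignment with $\hat b_i$, with parameters
$$
\theta_i\le\frac{Cc\mu}{\Lambda_K\|b_i\|},\qquad a_i=\frac{\|b_i\|}{\|b_i\|+2\sigma_B}.
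$$
Let $Y_i^\circ$ and $H_i^\circ$ be the quantities $Y$ and $H$ of Appendix B for these $K$ steps. Set $y_i=\mu Y_i^\circ/\|b_i\|$. For a bad draw, set $y_i=0$ and $H_i^\circ=K$. In both cases put $z_i=A_i-y_iw$.

We have $y_i\le2H_i^\circ\le2K$ and $\mathbb Ey_i\ge Ka$. For a good draw,
$$
z_i=y_i\zeta_i/\mu+(A_i-Y_i^\circ\hat b_i).\tag{12}
$$

**Combining workers.** Let $U_k$ and $Y_k$ be the partial sums of $A_i$ and $y_i$. Define
$$
H_k^2=\sum_{i\le k}\big((H_i^\circ)^2+2y_iY_{i-1}\big),\qquad e_i=|\langle z_i,w\rangle|+|\langle z_i,\hat U_{i-1}\rangle|+\big|\|A_i\|-H_i^\circ\big|.
$$
Write $H=H_n$ and $Y=Y_n$. Then $Y\le2H$ and $H\le K\sqrt n+Y$. With $M$ as in Lemma A.1, also $\|A_i\|\le2M$ and $H_i^\circ\le M$. Expanding as in (7) gives $|\|U_k\|^2-H_k^2|\le4M\sum_ie_i$. Lemma A.1 yields
$$
\langle\hat U,w\rangle\ge\sum_i\frac{y_i-9e_i}{H}.\tag{13}
$$

**The error terms.** Fix $i$ and condition on all other draws and their samples. This fixes $\hat U_{i-1}$ and the value $h$ of $H$ computed without draw $i$. Since $H^2=h^2+(H_i^\circ)^2+2y_i\sum_{j\ne i}y_j$, we have
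$$
\tfrac12(h+H_i^\circ)\le H\le2(h+H_i^\circ).\tag{14}
$$
Put
$$
W=\frac{h+K}{K(h+H_i^\circ)},\qquad\psi=Wy_i.
$$
For good draws $Y_i^\circ\le H_i^\circ\le K$, so always $y_i/K\le\psi\le2$. Thus $\mathbb E\psi\ge a$. We bound $\mathbb E[We_i]$ in three parts.

- Bad draws have $e_i\le3K$ and $W=1/K$. They contribute at most $96c^2\,\mathbb E\psi$.
- In each fixed direction, the first term of (12) contributes at most $(s_{glob}/\mu)\sqrt{2\,\mathbb E\psi}\le4c\,\mathbb E\psi$, by the Cauchy–Schwarz inequality.
- The second term of (12) and $|\|A_i\|-H_i^\circ|$ are covered by (10), applied given the worker's identity. Since $\theta_i\Lambda_KY_i^\circ\le Cc\,y_i$, they contribute at most $Cc\,\mathbb E\psi$.

For small $c$, we obtain $\mathbb E[We_i]\le\mathbb E[Wy_i]/72$. By (14), $\mathbb E[9e_i/H]\le\frac12\mathbb E[y_i/H]$.

Finally, use (13) and apply the last two inequalities of (9) to the independent variables $y_i/(2K)$:
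$$
\mathbb E\langle\hat U,w\rangle\ge\frac12\,\mathbb E\frac{Y}{2K\sqrt n+Y}\ge\frac1{16}\min\Big\{1,\frac{a\sqrt n}2\Big\}\ge\frac{\mu}{128(\mu+\nu)}\ge\frac\alpha{128}.
$$
This is the required bound. ∎
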